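# On the number of coordinate changes in randomized mirror descent for nonlinear online optimization

Claude

*Autonomous unpublished manuscript*

Mirror descent with a randomized projection plays one vertex of the simplex per step, but its guarantee requires linear losses. We ask how many coordinates of the decision must be changed, in total over $N$ steps, when the losses are nonlinear. The convex losses are fixed in advance, $N$ is known, and at each step one bounded stochastic subgradient may be requested at any point of the simplex in $\mathbb R^n$. For losses whose gradient is Lipschitz in the 1-norm, we obtain the optimal expected average regret $O(\sqrt{\ln n/N})$ while never changing more than $O(\sqrt{N\ln n}\,\ln^2N)$ coordinates. The best combination of earlier methods known to us needs about $N$ changes. For nonsmooth losses that are Lipschitz in a suitable Euclidean norm, the number falls from about $N^{3/2}$ to $O(N\ln^2N)$. For large $n$ we determine the whole trade-off between regret and changes, up to logarithmic factors.

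**Keywords:** mirror descent, online optimization, exponential weighting, randomized projection, sparse updates, switching budget, weighting of experts.

---

## 1. Introduction

The mirror descent method (MD) of Nemirovski and Yudin [1], applied on the simplex with the entropy prox-function, becomes exponential weighting. After $N$ steps its average regret on convex losses is $O(\sqrt{\ln n/N})$, which cannot be improved [2]. However, every step changes all $n$ coordinates of the decision.

Developing an idea of Grigoriadis and Khachiyan [3], Gasnikov, Nesterov and Spokoiny [4] randomized the projection. Their method plays a vertex drawn from the exponential weights, so a step changes at most two coordinates. Their Theorem 2 preserves the regret for linear losses, and they note that their argument depends on linearity. For linear losses fixed in advance one can also resample the vertex lazily [5], [6]. Then about $\varepsilon^{-1}\ln n$ changes in total give average regret $\varepsilon$, and this is essentially optimal [7].

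For a nonlinear loss one vertex is not enough, even in a static problem. By Maurey's argument [8], accuracy $\varepsilon$ is reached with $O(\varepsilon^{-\nu})$ vertices. Here $\nu=1$ for smooth functions and $\nu=2$ for functions that are Lipschitz in a Euclidean norm. The function $\|x\|_2^{2/\nu}$ shows that this many are needed.

Online methods therefore combine many vertices. This is done in online boosting [9], in the sampled perturbed leader of Hazan and Minasyan [10], and in private mirror descent [11]. The best bound on the number of changes that we can assemble from this literature comes from averaging $\varepsilon^{-\nu}$ independent lazy vertices. It is the *product* $\varepsilon^{-\nu}\cdot\varepsilon^{-1}\ln n$ of the price of nonlinearity and the price of being online.

In this paper we show that the two prices do not multiply. For losses of either class that are fixed in advance, and with the subgradient requested at a point of our choice,

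$$O\big(\varepsilon^{-\nu}\ln n\,\ln^2(1/\varepsilon)\big)$$

changes suffice whenever $\varepsilon$ is at least of order $\sqrt{\ln n/N}$. Up to logarithms, the whole game costs no more changes than writing down one approximate solution of a static problem. For large $n$ the bound is optimal up to the factor $\ln^2(1/\varepsilon)$.

**Remark 1.** Two related costs have been studied. Lazy online convex optimization [12] counts a step as one switch, however many coordinates it changes. Projection-free methods count calls to a linear optimization oracle. For smooth losses, the method of [10] has total regret of order $N^{2/3}$ with one new vertex per step, and of order $\sqrt N$ with $\sqrt N$ new vertices per step, up to factors depending on the dimension. The lower bounds for that model [13], [14] rely on restricted access to the feasible set and do not apply here.

Section 2 modifies MD so that any movement of its trajectory, at any scale, lowers the bound on its regret. Section 3 rounds this trajectory, using few vertices for the scales that move often, and proves the lower bound. Section 4 gives examples.

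Several ingredients have precedents. That a learner can profit from trends is exploited in [15], [16]. Coupled variables relaxing on many scales appear in the memory model of [17]. The allocation of samples to a telescoping sum is that of multilevel Monte Carlo [18], and the lazy resampling follows [5], [6].

## 2. Online MD with damping

Let $n\ge2$ and $S_n(1)=\{x\ge0:\sum_i x_i=1\}$. At step $k=1,\dots,N$ we choose $x^k\in S_n(1)$ and lose $f_k(x^k)$. We want to keep small both the pseudo-regret and the number of changed coordinates,

$$R_N=\frac1N\sum_{k=1}^NE f_k(x^k)-\min_{u\in S_n(1)}\frac1N\sum_{k=1}^Nf_k(u),\qquad Q_N=\sum_{k=1}^N\|x^k-x^{k-1}\|_0 .$$

Here $x^0=0$, and $\|\cdot\|_0$ counts nonzero coordinates. We impose the following **conditions**.

1. The functions $f_k$ are convex and are fixed before the game. The horizon $N$ is known.

2. After choosing $x^k$ we name a point $p^k\in S_n(1)$ and receive a vector $g^k$ with $\|g^k\|_\infty\le M$. Its conditional expectation given the past is a subgradient of $f_k$ at $p^k$. The noise of this oracle is independent of our own randomization.

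3. On the simplex, $|f_k(x)-f_k(y)|\le M\|x-y\|_1$, and one of the following holds for all $k$:

   a) $\|\nabla f_k(x)-\nabla f_k(y)\|_\infty\le M\|x-y\|_1$. In this case we put $\nu=1$.

   b) $|f_k(x)-f_k(y)|\le\|A_k(x-y)\|_2$ for some matrix $A_k$, unknown to us, whose columns have Euclidean norm at most $M$. In this case we put $\nu=2$.

This section constructs the auxiliary points $p^k$. Fix an integer $K\ge1$ and a step size $0<\gamma\le2^{-K-4}/M$. We keep $K+1$ copies $v_0,\dots,v_K\in\mathbb R^n$ of the logarithmic weights, all initially zero. The index $\ell$ of a copy is called its *level*. Put

$$\alpha_K=1,\qquad \alpha_\ell=\frac1K\ \ (\ell<K),\qquad \delta_\ell=2^{-\ell-3},$$

$$\pi_{\ell,i}=\frac{e^{v_{\ell,i}}}{\sum_{t}e^{v_{\ell,t}}},\qquad \operatorname{osc}_{\ell,i}=\max_{j\ge\ell}v_{j,i}-\min_{j\ge\ell}v_{j,i}.$$

**<u>Algorithm Damped MD (step $k$)</u>**

*(i) Set $p^k=\pi_K$ and receive $g^k$. For every $i$, add $\gamma(\langle g^k,p^k\rangle-g_i^k)$ to $v_{K,i}$.*

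*(ii) For every $i$, find the smallest $\ell$, if any, with $\operatorname{osc}_{\ell,i}>\delta_\ell$. Replace each of $v_{\ell,i},\dots,v_{K,i}$ by the mean of these numbers with weights $\alpha_\ell,\dots,\alpha_K$.*

Let $\pi_\ell^k$ denote $\pi_\ell$ at the start of step $k$. Put $\theta_{-1}=1$, $\theta_\ell=2^{-\ell-1}$ for $0\le\ell<K$, and $\theta_K=0$. Define

$$w_\ell=\theta_{\ell-1}-\theta_\ell,\qquad w_\ell\, q_\ell^k=(1-\theta_\ell)\pi_\ell^k-(1-\theta_{\ell-1})\pi_{\ell-1}^k ,\tag{1}$$

where the last term is absent for $\ell=0$. Thus $w_\ell=2^{-\ell-1}$ for $\ell<K$, $w_K=2^{-K}$, and

$$p^k=\sum_{\ell=0}^Kw_\ell q_\ell^k .$$

We measure the movement of the trajectory by

$$\tau_\ell^k=\tfrac12\|q_\ell^{k+1}-q_\ell^k\|_1,\qquad s^k=\sum_{\ell=0}^K4^{-\ell}\tau_\ell^k.\tag{2}$$

**Motivation.** Level $\ell$ contributes a fraction of about $2^{-\ell}$ to $p^k$. If it is represented by $m4^{-\ell}$ random vertices, it contributes a variance of order $1/m$. Following all the levels then costs about $m\sum_ks^k$ changes. An averaging at level $\ell$ in coordinate $i$ adds about $4^{-\ell}p_i^k$ to $s^k$. By convexity of the exponential, it also lowers the sum of the exponential weights by a proportional amount. So the movement is paid for by a decrease in the regret.

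**Theorem 1.** *For any vectors $g^k$ with $\|g^k\|_\infty\le M$, all the $q_\ell^k$ belong to $S_n(1)$. For every $T$ and every $u\in S_n(1)$,*

$$\gamma\sum_{k=1}^T\langle g^k,p^k-u\rangle+\frac1{432K}\sum_{k=1}^Ts^k\le2\ln n+\gamma MT\,2^{-K}.\tag{3}$$

**Proof of Theorem 1.** The averaging in (ii) makes $\operatorname{osc}_{j,i}$ zero for $j\ge\ell$ and does not increase it for $j<\ell$. By the minimality of $\ell$, at the start of every step

$$\operatorname{osc}_{j,i}\le\delta_j\quad\text{for all }j,i.\tag{4}$$

In particular $\|v_\ell-v_{\ell-1}\|_\infty\le2^{-\ell-2}$. Hence, coordinatewise,

$$\pi_\ell\ge\exp(-2^{-\ell-1})\,\pi_{\ell-1}\ge(1-2^{-\ell-1})\pi_{\ell-1},$$

$$(1-\theta_\ell)\pi_\ell\ge(1-2^{-\ell-1})^2\pi_{\ell-1}\ge(1-\theta_{\ell-1})\pi_{\ell-1}.$$

So the vectors $q_\ell^k$ in (1) are nonnegative, and their coordinates sum to one.

Introduce the potential

$$\Psi=\sum_{\ell,i}\alpha_\ell e^{v_{\ell,i}},\qquad\Phi=2\ln(\Psi/2).$$

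Since $\sum_\ell\alpha_\ell=2$, initially $\Phi=2\ln n$. Operation (ii) preserves $\sum_\ell\alpha_\ell v_{\ell,i}$. After $T$ steps, Jensen's inequality therefore gives, for every $i$,

$$\Phi\ge\sum_\ell\alpha_\ell v_{\ell,i}=\gamma\sum_{k=1}^T\big(\langle g^k,p^k\rangle-g_i^k\big).\tag{5}$$

Consider step $k$. Let $y_i$ be the value of $v_{K,i}$ at its start, and let $Z=\sum_ie^{y_i}$, so that $p_i^k=e^{y_i}/Z$. The increment in (i) is at most $2\gamma M\le1/8$ in absolute value. Together with (4), this shows that throughout the step every $v_{\ell,i}$ stays within $1/8$ of $y_i$.

By Hoeffding's lemma, operation (i) multiplies $\sum_ie^{v_{K,i}}$ by at most $e^{\gamma^2M^2/2}$. It therefore increases $\Phi$ by at most

$$\gamma^2M^2\le\gamma M2^{-K}/16.\tag{6}$$

If coordinate $i$ is averaged in (ii), let $\ell(i)$ be the level used and let $o_i$ be the value of $\operatorname{osc}_{\ell(i),i}$ just before the averaging. Otherwise put $o_i=0$. Set $D=\sum_ip_i^ko_i^2$. Writing $\bar v$ for the weighted mean, Taylor's formula gives

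$$\sum_{j\ge\ell(i)}\alpha_j\big(e^{v_{j,i}}-e^{\bar v}\big)\ge\frac{e^{y_i-1/8}}2\sum_{j\ge\ell(i)}\alpha_j(v_{j,i}-\bar v)^2\ge\frac{e^{y_i-1/8}\,o_i^2}{4K}.$$

For the last inequality we kept only the largest and the smallest $v_{j,i}$. Since $\Psi\le2e^{1/8}Z$, operation (ii) decreases $\Phi$ by at least

$$\frac{e^{-1/4}D}{4K}\ge\frac D{6K}.\tag{7}$$

It remains to compare $D$ with $s^k$. Let $\Delta$ denote the change over the whole step. For positive vectors $a,b$ we have $\big\|a/\|a\|_1-b/\|b\|_1\big\|_1\le2\|a-b\|_1/\|a\|_1$. Hence

$$\|\Delta\pi_j\|_1\le2e^{1/4}\sum_ip_i^k|\Delta v_{j,i}|\le3\sum_ip_i^k|\Delta v_{j,i}|.$$

Operation (i) moves only $v_K$. Operation (ii) moves $v_{j,i}$ only for $j\ge\ell(i)$, and by at most $o_i$. Moreover,

$$\sum_{j\ge\ell(i)}2^{-j}\le16\,\delta_{\ell(i)}<16\,o_i .$$

Consequently

$$\sum_j2^{-j}\|\Delta\pi_j\|_1\le48D+6\gamma M2^{-K}.$$

By (1) and $w_\ell\ge2^{-\ell-1}$, we have $\tau_\ell^k\le2^\ell(\|\Delta\pi_\ell\|_1+\|\Delta\pi_{\ell-1}\|_1)$, with no second term for $\ell=0$. Thus

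$$s^k\le\tfrac32\sum_j2^{-j}\|\Delta\pi_j\|_1\le72D+9\gamma M2^{-K}.\tag{8}$$

Inequalities (6)–(8) give

$$\Delta\Phi+\frac{s^k}{432K}\le\gamma M2^{-K}.$$

Summing over $k$ and using (5) proves (3) for the vertices $u$, and by linearity for all $u$. ∎

## 3. Online MD with a lazy stochastic projection

We now replace $p^k=\sum_\ell w_\ell q_\ell^k$ by a sparse random point. Let $m=4^J$ be the smallest power of four with

$$m\ge(K+1)2^{\nu K}.$$

Then $K\le2J$ and $K\le m/4$. Call a level $\ell\le K$ *coarse* if $\ell\le J$ and *fine* otherwise. A fine level ought to receive less than one vertex. We achieve this by switching it on rarely, with mass borrowed from a coarse level.

The procedure has one more parameter $B$, a bound on the total movement. All its draws use fresh randomness.

**<u>Algorithm Lazy Projection</u>**

*Particles. A coarse level $\ell$ has $4^{J-\ell}$ particles, and a fine level has one. Each particle occupies a vertex of the simplex.*

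*Periods. Put $H_\ell=\max\{1,4^{\ell-J}\}$. The first period of level $\ell$ begins at step 1. A new one begins at step $k+1$ as soon as the sum of the $\tau_\ell$, from the start of the current period through $\tau_\ell^k$, reaches $H_\ell$. At the start of a period, the particles of the level are drawn from the current $q_\ell$.*

*Jumps. Inside a period, a particle at vertex $i$ stays there with probability $\min\{1,q_{\ell,i}^{k+1}/q_{\ell,i}^k\}$. Otherwise it jumps to a vertex drawn proportionally to $(q_\ell^{k+1}-q_\ell^k)_+$.*

*Masses. Each fine level $\ell$ is paired with the coarse level $\ell'=2J-\ell$. At the start of each period of level $\ell$, toss a coin with success probability $\rho_\ell=w_\ell/(w_\ell+w_{\ell'})$. During that period the whole mass $w_\ell+w_{\ell'}$ belongs to $\ell$ on success and to $\ell'$ on failure. An unpaired level has mass $w_\ell$. The particles of a level share its mass equally. The output $x^k$ is the sum of the occupied vertices weighted by these masses.*

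*Caps. (a) A particle that has jumped $m$ times in a period stays put until the period ends. (b) If a move would bring the total number of changed coordinates above $30mB$, the output is frozen from then on.*

**Theorem 2.** *Let $q_\ell^k\in S_n(1)$, $k\le T$, be nonrandom, with $\sum_{k<T}s^k\le B$ and $B\ge\max\{8,K\}$. Let the fixed functions $f_k$ satisfy condition 3. Then with probability one*

$$\|x^k\|_0\le2m,\qquad\sum_{k<T}\|x^{k+1}-x^k\|_0\le30mB,$$

*and for every $k\le T$*

$$Ef_k(x^k)\le f_k(p^k)+7M2^{-K}.$$

**Proof of Theorem 2.** There are at most $4m/3+K\le2m$ particles, and the second bound is enforced by cap (b). It remains to estimate the loss. We do this first without the caps and then add them one at a time.

We will use the following relations for a pair $(\ell,\ell')$, which follow from the values of the $w_\ell$:

$$w_\ell\le w_{\ell'}=2^{-\ell'-1},\qquad w_\ell w_{\ell'}\le\frac1{2m},\qquad\rho_\ell\le\frac2{H_\ell}.\tag{9}$$

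Also, level $\ell'$ has exactly $H_\ell\le m$ particles.

*No caps.* Call the output $\hat x^k$. By induction, at step $k$ every particle of level $\ell$ has law $q_\ell^k$. Inside a period it jumps between steps $k$ and $k+1$ with probability $\tau_\ell^k$. The particles and the coins are mutually independent.

Let $\varphi$ have a gradient that is $L$-Lipschitz from the 1-norm to the $\infty$-norm. Let $X_j$ be independent nonnegative vectors with nonrandom 1-norms summing to one. Then

$$E\varphi\Big(\sum_jX_j\Big)\le\varphi\Big(\sum_jEX_j\Big)+\frac L2\sum_jE\|X_j-EX_j\|_1^2.\tag{10}$$

This is Maurey's argument (cf. [11]). Replace the summands by their means one at a time. Every intermediate sum lies in the simplex, and the linear term of each expansion has mean zero.

Apply (10) to the particles, conditionally on the coins. If their masses are $c_j$, the error is at most $2L\sum_jc_j^2$. A coarse level $\ell$ has mass at most $2^{-\ell}$, so it contributes at most $4^{-\ell}/4^{J-\ell}=1/m$ to $\sum_j c_j^2$. By (9), a fine level contributes on average

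$$\rho_\ell(w_\ell+w_{\ell'})^2\le2w_\ell w_{\ell'}\le1/m.$$

Next apply (10) to the coins. A pair contributes $(w_\ell+w_{\ell'})q_\ell^k$ or $(w_\ell+w_{\ell'})q_{\ell'}^k$, with mean $w_\ell q_\ell^k+w_{\ell'}q_{\ell'}^k$. Its mean squared deviation is at most $4w_\ell w_{\ell'}\le2/m$. Altogether,

$$E\varphi(\hat x^k)\le\varphi(p^k)+3L(K+1)/m.\tag{11}$$

Under condition 3.a take $\varphi=f_k$ and $L=M$. Under condition 3.b take $\varphi(x)=\|A_k(x-p^k)\|_2^2$ and $L=2M^2$, and use the Cauchy–Schwarz inequality. By the choice of $m$, in both cases

$$Ef_k(\hat x^k)\le f_k(p^k)+3M2^{-K}.\tag{12}$$

*Cap (a).* Call the output $\tilde x^k$. An uncapped particle of level $\ell$ makes on average fewer than $H_\ell$ jumps in a period. By Markov's inequality, the cap alters its path in that period with probability at most $H_\ell/m$. The mass of the level is independent of this event and has mean $w_\ell$. Therefore

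$$E\|\tilde x^k-\hat x^k\|_1\le\frac2m\sum_\ell w_\ell H_\ell\le\frac2m\Big(1+\frac{2^{K+1}}m\Big)\le\frac4m\le2\cdot2^{-K}.\tag{13}$$

*Cap (b).* We bound the number of changes of $\tilde x^k$ by a sum of independent charges.

For each coarse particle and each of its periods, charge 2 for the initial draw and 2 for every jump. This charge is at most $2(m+1)$, and its mean is at most 4.

For each fine level and each of its periods, charge nothing if the coin fails. If it succeeds, charge $2(H_\ell+1)$ for transferring the mass from level $\ell'$ and back, and 2 for every jump. This charge is at most $4m+2$. By (9), its mean is at most $\rho_\ell(4H_\ell+2)\le9$.

The charges cover all changed coordinates. They are independent, because the periods are nonrandom, and each lies in $[0,6m]$. Level $\ell$ has at most $1+T_\ell/H_\ell$ periods, where $T_\ell=\sum_{k<T}\tau_\ell^k$. So the total charge $X$ satisfies

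$$EX\le\sum_{\ell\text{ coarse}}4\cdot4^{J-\ell}(1+T_\ell)+\sum_{\ell\text{ fine}}9\big(1+4^{J-\ell}T_\ell\big)\le8m+9mB\le10mB.$$

Chernoff's bound gives

$$P(X>30mB)\le\exp\Big(\frac{(e-1)EX-30mB}{6m}\Big)\le e^{-2B}\le2^{-K}.$$

Outside this event cap (b) never acts. On the event it costs at most $2M$ per step. Adding $2M2^{-K}$ to (12), together with $M$ times the bound (13), proves the theorem. ∎

Theorem 1 does not bound the movement outright. It says that a large movement forces the regret to be negative. We spend this gain on passing to a cruder and cheaper version of the same method.

**<u>Algorithm MD3 (parameter $K_0$)</u>**

*Run phases $K=K_0,K_0-1,\dots,1$. In phase $K$, start Damped MD and Lazy Projection afresh with*

$$\gamma=\frac{2^K\ln n}{MN},\qquad B=30\cdot432\,K\ln n .$$

*Play $x^k$ and request the subgradient at $p^k$. The phase is completed after the first step at which the sum of its $s^k$ reaches $B$. If phase 1 is completed, keep the last decision until the end of the game.*

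**Theorem 3.** *Let conditions 1–3 hold, and let $K_0\ge1$ satisfy $4^{K_0}\le N/(16\ln n)$. Then MD3 has*

$$R_N\le10M2^{-K_0},\qquad Q_N\le C_0K_0^2\,2^{\nu K_0}\ln n\quad\text{with probability one.}$$

*Consequently, for every budget $Q\ge2$ there is a method that always has $Q_N\le Q$ and satisfies*

$$R_N\le CM\left[\sqrt{\frac{\ln n}N}+\Big(\frac{\ln n\,\ln^2Q}{Q}\Big)^{1/\nu}\right].\tag{14}$$

*Here $C_0$ and $C$ are absolute constants.*

**Remark 2.** The largest admissible $K_0$ gives $R_N=O(M\sqrt{\ln n/N})$, the same order as for unrestricted MD. The number of changes is then $O(\sqrt{N\ln n}\,\ln^2N)$ under condition 3.a and $O(N\ln^2N)$ under condition 3.b. We have not tried to optimize the constants. The proof gives $C_0=10^7$.

**Proof of Theorem 3.** The restriction on $K_0$ ensures that $\gamma\le2^{-K-4}/M$ in every phase.

In phase $K$, Theorem 2 allows $30mB$ changes. Installing the first decision of the phase and erasing its last decision takes at most $4m$ more. Since $m<8K2^{\nu K}$, summing over the phases gives the bound on $Q_N$.

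The points $p^k$, the vectors $g^k$ and the boundaries of the phases do not depend on the randomness of Lazy Projection. Let $\mathcal G$ be the $\sigma$-algebra they generate. Conditionally on $\mathcal G$, Theorem 2 applies to every phase.

Fix $u\in S_n(1)$. For a step belonging to a phase, put

$$a_k=E[f_k(x^k)\mid\mathcal G]-f_k(p^k)+\langle g^k,p^k-u\rangle .$$

For a step after the completion of phase 1, put $a_k=2M$. Which case applies is known before $g^k$ is received. So conditions 1–3 give $Ef_k(x^k)-f_k(u)\le Ea_k$.

Let $\Sigma$ be the sum of the $s^k$ over phase $K$. Theorems 1 and 2 show that the $a_k$ of this phase sum to at most

$$MN2^{-K}\Big(3-\frac{\Sigma}{432K\ln n}\Big)+7MN2^{-K}=MN2^{-K}\Big(10-\frac\Sigma{432K\ln n}\Big).$$

Thus every phase contributes at most $10MN2^{-K}$, and a completed phase contributes at most $-20MN2^{-K}$.

If the first phase is never completed, then $\sum_k a_k\le10MN2^{-K_0}$. Otherwise let $K$ be the last completed phase. Its contribution, at most $-10MN2^{-(K-1)}$, cancels that of phase $K-1$. If $K=1$, it outweighs the remaining steps, which contribute at most $2MN$. The earlier phases contribute negative amounts, so $\sum_k a_k\le0$. This proves the bound on $R_N$.

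For (14), take the largest $K_0\ge1$ with

$$4^{K_0}\le\frac N{16\ln n}\qquad\text{and}\qquad C_0K_0^22^{\nu K_0}\ln n\le Q.$$

One of these inequalities fails for $K_0+1$, and $K_0\le\log_2Q$. Hence $2^{-K_0}$ is at most a constant times the bracket in (14). If no such $K_0$ exists, the bracket is bounded below by an absolute constant, and it suffices to stay at one vertex. ∎

The first term of (14) is necessary already for linear losses when $N\ge\ln n$ [2]. The next theorem shows that the second is necessary too, apart from the factor $\ln^2Q$. For $\nu=1$, a bound of this form with a strict budget is known from linear losses [7].

**Theorem 4.** *Let $\nu\in\{1,2\}$, $Q\ge1$, $n\ge2^{32}Q^2$ and $N\ge\ln n$. Consider any randomized method that has $EQ_N\le Q$ on all sequences satisfying conditions 1 and 3 with this $\nu$. It may see the whole of $f_k$ after step $k$. Then on some such sequence*

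$$R_N\ge cM\min\big\{1,(\ln n/Q)^{1/\nu}\big\},$$

*where $c>0$ is an absolute constant.*

**Proof of Theorem 4.** Let $r=\lfloor\log_{64}n\rfloor$ and $I_0=\{1,\dots,64^r\}$. For $j=1,\dots,r$, let $I_j$ be a uniformly random subset of $I_{j-1}$ of one eighth its size. Write $x(I)=\sum_{i\in I}x_i$.

Divide the game into $r$ stages of $\lfloor N/r\rfloor$ steps, with zero losses on the leftover steps. In stage $j$ use

$$f(x)=\frac M2\sum_{i\notin I_j}x_i+\frac M4\|x\|_2^{2/\nu}.$$

This function is convex, and its gradient is bounded by $M$. For $\nu=1$ it satisfies condition 3.a. For $\nu=2$ it satisfies condition 3.b with the matrix that maps $d$ to $\frac M{\sqrt2}\big(\sum_{i\notin I_j}d_i,\ d\big)$.

Let $z$ be the first decision of stage $j$, and let $Q_j$ be the number of changes made later in that stage. The point $z$ is chosen before $I_j$ is revealed, so $Ez(I_j)\le1/8$. By Markov's inequality, with probability at least $1/4$ both $z(I_j)\le1/4$ and $Q_j\le4EQ_j$.

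On this event, consider any decision $x$ of the stage. If $x(I_j)\le1/2$, then $f(x)\ge M/4$. Otherwise the coordinates in which $x$ differs from $z$ carry mass more than $1/4$, and $\|x\|_2^2\ge1/(16Q_j)$. Hence at every step of the stage

$$Ef(x)\ge\frac M{16}\big(16(4EQ_j+1)\big)^{-1/\nu}.$$

Put $a=16(4Q/r+1)\le80Q$. Since $\sum_jEQ_j\le Q$, Jensen's inequality shows that the expected loss, averaged over the stages, is at least $Ma^{-1/\nu}/16$.

The uniform distribution on $I_r$ loses $M8^{-r/\nu}/4$ at every step of every stage. This is at most $Ma^{-1/\nu}/32$, because $8^r\ge\sqrt n/8\ge64a$. The stages occupy at least half of the game. So $R_N\ge Ma^{-1/\nu}/64$ on average over the sets $I_j$, and therefore for some choice of them. Since $r\ge\frac12\log_{64}n$, the theorem follows. ∎

## 4. Applications of MD3

We give three uses of the method and then show why the conditions are needed.

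**Example 1 (combining expert forecasts [2], [4]).** At step $k$, expert $i$ gives a forecast $\zeta_i^k$ in the Euclidean unit ball. We lose

$$f_k(x)=\lambda_k\Big(\sum_ix_i\zeta_i^k\Big),$$

where $\lambda_k$ is convex and 1-Lipschitz. The forecasts and the functions $\lambda_k$ are fixed in advance, and the benchmark is the best convex combination of the experts.

Condition 3.b holds with $M=1$ and $A_k=(\zeta_1^k,\dots,\zeta_n^k)$. For the absolute and hinge losses, the optimal regret is therefore reached with $O(\ln^2N)$ changed weights per step on average.

If $\nabla\lambda_k$ is also 1-Lipschitz, as for the logistic loss or a rescaled quadratic loss, condition 3.a holds. Then $O(\sqrt{N\ln n}\,\ln^2N)$ changes suffice for the whole game. In particular, at most that many experts ever receive a positive weight.

**Example 2 (a fixed fee for every transaction).** Suppose that changing a coordinate costs $\kappa$, whatever the size of the change. Assume condition 3.a, $M\le\kappa\le MN$, $N\ge2$ and $\ln n\le N$. Take $Q=1+\lceil\sqrt{MN\ln n/\kappa}\,\ln N\rceil$ in (14). Then

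$$NR_N+\kappa Q_N=O\big(\sqrt{\kappa MN\ln n}\,\ln N\big).$$

Apart from the last logarithm, this is the rate known for linear losses [5], [7]. Averaging independent lazy vertices gives a bound that grows as $N^{2/3}$.

**Example 3 (routing under congestion).** A unit flow is divided among $n$ routes, each containing at most $h$ edges. The loss is the sum of the edge costs. Each cost is a convex function of the flow on its edge, with a derivative that is bounded by 1 and is 1-Lipschitz. The costs may vary arbitrarily from step to step, provided they are fixed in advance.

Condition 3.a holds with $M=h$. The best fixed division of the flow is matched to within $O(h\sqrt{\ln n/N})$ per step. Route flows are reset $O(\sqrt{N\ln n}\,\ln^2N)$ times in total, although $n$ may be exponential in $h$.

**Example 4 (limits of the result).** Suppose the adversary may react to our decisions. Let it charge $M$ per unit of mass on the support of $x^{k-1}$. If $Q_N\le Q\le N/2$, at least half of the steps repeat the previous decision and lose $M$. If also $n>Q$, some vertex is never charged. The average regret is then at least $M/2$, even though the losses are linear. So condition 1 is needed for any budget below $N/2$.

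Lipschitz continuity in the 1-norm alone is not enough either. Take $f_k(x)=M\|x-u\|_1$ with $u$ uniform. Every point with at most $n/2$ nonzero coordinates loses at least $M$, whereas $u$ loses nothing.

**Remark 3.** Theorem 3 bounds changes of the decision, not arithmetic operations: a step of Damped MD takes $O(nK)$ operations. Its regret bound holds in expectation, while its budget holds with probability one. The subgradient is requested at $p^k$ rather than at the played point $x^k$, a distinction that disappears for linear losses. We do not know whether the same budget suffices when subgradients are available only at $x^k$, or whether the factor $\ln^2Q$ in (14) can be removed.
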